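# What a sample-efficient prover can prove about a quantum state over a classical channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that measures copies of an unknown $n$-qubit state one at a time can need exponentially more copies than a learner with quantum memory. Can it close this gap by talking to an untrusted prover over a classical channel? Caro et al. ruled this out for many-vs-one distinguishing problems. We answer the question for general testing and learning tasks on copies of a state, assuming that the verifier and the honest prover each use $\mathrm{poly}(n)$ copies. Rounds, communication and running time are unrestricted.

1. Suppose the promise on the state is unitarily invariant, for example that the state is pure or has low rank. Then a single-copy verifier can solve the task *alone* with $\mathrm{poly}(n)$ copies. The task itself needs no symmetry.
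2. Under other promises, exponential advantages exist, but they never require interaction. Every protocol can be replaced by one message of $\mathrm{poly}(n)$ bits, with the same verifier copies, the same soundness, and an arbitrarily small constant loss in completeness.

The tasks that can be delegated in this regime are therefore exactly those with short classical certificates.

## 1 Introduction

Joint measurements on several copies of a state can reduce the cost of learning exponentially [CCHL21]. They require quantum memory, which many holders of quantum data will lack. Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke [CEH+24] asked whether such a party can obtain the same savings from an untrusted server.

They showed that it can if a quantum channel is available. For a classical channel they found an obstruction. When the task is to distinguish one known state from a set of alternatives, the verifier can simulate the honest prover on the known state, so the prover is useless. Reductions then give lower bounds for a list of learning problems.

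This argument needs a single state that is hard to certify. For tasks on pure states there is none, since a known pure state is certified by projecting onto it. The argument also does not describe the protocols that do succeed. We therefore ask:

> *Which tasks can a verifier without quantum memory delegate over a classical channel, if the prover too has only polynomially many copies?*

We show that all such a prover can contribute is a short classical hint. If the promise singles out no basis, even the hint saves at most a polynomial factor.

### 1.1 Framework

**Definition 1 (Task).** A *task* consists of a nonempty set $\mathcal X$ of states on $\mathbb C^d$, $d\ge2$, called the *promise*, and a set of valid answers for each $\rho\in\mathcal X$. The promise is *unitarily invariant* if $U\rho U^\dagger\in\mathcal X$ for all $\rho\in\mathcal X$ and all unitaries $U$.

This covers testing, estimation, and realizable and agnostic learning. Unitary invariance restricts only $\mathcal X$. The valid answers may depend on $\rho$ in any way.

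**Definition 2 (Protocol).** In an *$(m,T)$-protocol*, a verifier $V$ has $m\ge1$ copies of $\rho$ and an honest prover $P$ has $T\ge1$ copies. They share no entanglement and exchange classical messages, after which $V$ outputs an answer or aborts. The protocol has *errors* $(\alpha,\delta)$ if for every $\rho\in\mathcal X$:

- **Completeness:** when talking to $P$, the verifier aborts with probability at most $\alpha$.
- **Soundness:** when talking to any prover, the verifier outputs an invalid answer with probability at most $\delta$.

A classical-channel proof system with success probability $1-\delta$ in the sense of [CEH+24] has errors $(\delta,\delta)$.

A *certificate scheme* of length $c$ is the variant in which $V$ receives one $c$-bit string and there is no other communication. Completeness then asks that a suitable string exist for every $\rho\in\mathcal X$.

An algorithm is *single-copy* if it retains only classical information whenever it requests a new copy. Its measurements may be adaptive, and it may exchange messages while holding a copy. Throughout, we count copies and not computation time.

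### 1.2 Motivating examples

**Example 1 (A hidden Pauli operator).** Promise that $\rho=(I+Q/2)/2^n$ for a signed non-identity Pauli operator $Q$, and ask for $Q$. A prover finds $Q$ from $\mathrm{poly}(n)$ copies by shadow tomography [Aar18]. The verifier checks it with $O(1)$ single-copy measurements. Alone, the verifier needs $2^{\Omega(n)}$ copies, because finding and checking $Q$ distinguishes these states from $I/2^n$ [CCHL21]. So classical delegation can help exponentially, even under a Clifford-invariant promise.

**Example 2 (Pure states).** Promise that $\rho$ is pure. A prover that knows $\rho$ can send its description, which the verifier checks to constant accuracy with $O(1)$ copies. This verifies tomography, Pauli expectation values, subsystem purities, and agnostic learning in fidelity. But obtaining the description takes exponentially many copies. The question is whether a prover with few copies can do anything comparable.

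### 1.3 Overview of main results

#### 1.3.1 Limitations of classical delegation

**Theorem 1 (The prover can be removed).** *Suppose a task has an $(m,T)$-protocol with a single-copy verifier and errors $(\alpha,\delta)$. Let $K=m+T$ and $0<\varepsilon\le1/2$. In each case below, a single-copy algorithm with no prover solves the task with failure probability at most $\alpha+\delta+\varepsilon$.*

- *(a) If $\mathcal X$ is unitarily invariant, it uses $O(m^{12}K^3\log^6(md))$ copies.*
- *(b) If $\mathcal X$ is the set of all pure states, it uses $O(m^4K\log K\log d)$ copies.*
- *(c) If $\mathcal X$ is the set of all states, it uses $O(m^2\log d)$ copies, even if the honest prover knows $\rho$ exactly.*

*The implied constants are polynomial in $1/\varepsilon$.*

Part (a) is the main statement. Under a unitarily invariant promise, every superpolynomial single-copy lower bound, however it was proved, also rules out sample-efficient classical delegation.

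Example 1 shows that the symmetry assumption cannot be dropped. Example 2 shows that the dependence on $T$ in (a) and (b) cannot be dropped either. In (b) this dependence is optimal up to logarithms: pure-state tomography has a protocol with $m=O(1)$ and $T=O(d)$, but needs $\Omega(d)$ copies without a prover [Hay98].

#### 1.3.2 Power of classical delegation

**Theorem 2 (Interaction collapses to a certificate).** *Consider any task, and let $0<\varepsilon\le1/2$.*

- *(a) An $(m,T)$-protocol with errors $(\alpha,\delta)$ yields an $m$-copy certificate scheme with errors $(\alpha+\varepsilon,\delta)$ and length $O(mT^2\log^3 d/\varepsilon^4)$. The new verifier runs the old one against a classically simulated prover. In particular, it is single-copy if the old one is.*
- *(b) An $m$-copy certificate scheme of length $c$ with errors $(\alpha,\delta)$ yields an $(m,T)$-protocol with the same verifier, errors $(\alpha+\varepsilon,\delta)$, and $T=\mathrm{poly}(c,m,\log d,1/\varepsilon)$.*

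The length in (a) does not depend on the number of rounds or on the amount of communication. The two theorems combine as follows.

**Corollary 1 (Characterization).** *For a family of tasks on $n$ qubits, the following are equivalent, where each is required for all constant positive errors.*

1. *There is a $(\mathrm{poly}(n),\mathrm{poly}(n))$-protocol with a single-copy verifier.*
2. *There is a certificate scheme of length $\mathrm{poly}(n)$ whose single-copy verifier uses $\mathrm{poly}(n)$ copies.*

*If the promises are unitarily invariant, both are also equivalent to:*

3. *A single-copy algorithm solves the task alone with $\mathrm{poly}(n)$ copies.*

Over a quantum channel, by contrast, every task solvable by a joint measurement on $\mathrm{poly}(n)$ copies can be delegated [CEH+24].

### 1.4 Related work

Proof systems for distribution testing and for learning were introduced in [CG18, GRSY21]. Simulating the honest prover on a fixed reference instance is used in [CG18, MS23, CEH+24, BDF26]. In particular, Mutreja and Shafer [MS23] show that verification saves at most a square root in the VC dimension, a classical precursor of Theorem 1(c). We simulate the prover on a changing hypothesis, which in parts (a) and (b) generally violates the promise.

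Testing the certificate of a current hypothesis and learning from its failure is an idea from exact learning [Heg95, HPRW96]; see [Fel17] for a relative in the statistical query model. Our update combines a hybrid argument with matrix multiplicative weights [TRW05, ACH+18]. Lemma 2 is in the spirit of the lower bounds for local measurements in [ALL22, Har23].

Theorem 2 is related to the replacement of quantum messages by classical ones [Aar05, GRW08] and to covering nets for one-way measurements [BH15]. Hasegawa et al. [HKL+25] extend message replacement to two-way measurements with few rounds. Recent de Finetti theorems handle fully adaptive local measurements [dF26a, dF26b]. They compare entangled inputs with separable ones, whereas we need short descriptions of inputs that are already product, and we do not use them. The long product in Lemma 4 was suggested by the chain method of Kothari and Manohar [KM24].

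### 1.5 Directions for future work

**Computation time.** Our reductions are not time-efficient. They leave open when classical delegation saves computation.

**Larger memories.** Theorem 2 holds for every verifier. Does Theorem 1(a) have an analogue for verifiers that measure two copies at a time?

**Exponents.** We have not optimized the polynomials in Theorems 1(a) and 2(a).

### 1.6 Structure of this work

Section 2 collects the tools. Section 3 proves Theorem 1 and applies it to agnostic low-rank tomography. Section 4 proves Theorem 2 and Corollary 1. The proofs of the two theorems are independent.

## 2 Setting and preliminaries

Logarithms are natural. We write $H$ for the von Neumann entropy, $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ for the relative entropy, and $\|\cdot\|$ for the operator norm. The classical records of a protocol are taken to be finite. For continuous outcomes, replace sums by integrals.

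### 2.1 Classical communication

**Simulated provers.** If the prover's register is in a known state, its behavior is a classical randomized strategy that can be computed without any copies. Soundness applies to every such strategy.

**Partial transposes.** Each complete classical record of a run has probability $\operatorname{tr}[(P_y\otimes V_y)\rho^{\otimes(T+m)}]$, where $P_y,V_y\ge0$ and $\sum_yP_y\otimes V_y=I$. If $M$ is the effect of any event, then both $M$ and $I-M$ are sums of such products. Hence

$$0\le M\le I,\qquad 0\le M^\Gamma\le I, \tag{1}$$

where $\Gamma$ transposes the verifier's register in any basis. For a single-copy verifier, $V_y$ is itself a product over the $m$ copies. Then (1) also holds when $\Gamma$ transposes just one of these copies.

### 2.2 Standard facts

**(F1)** The map $X\mapsto\operatorname{tr}e^X$ on Hermitian matrices is convex and monotone, and $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ [Bha97]. For a POVM $(E_x)$ and numbers $r_x>0$, we have $\log\sum_xr_xE_x\ge\sum_x(\log r_x)E_x$ [HP03].

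**(F2)** For $X\ge0$, let $\lambda_i(X)$ be its eigenvalues in decreasing order and let $k_r(X)=\sum_{i\le r}\lambda_i(X)$. Then $k_r(X)=\max\{\operatorname{tr}QX:0\le Q\le I,\ \operatorname{tr}Q\le r\}$. For $F\ge0$, Horn's inequality gives $k_r(FXF)\le\sum_{i\le r}\lambda_i(F)^2\lambda_i(X)$ [Bha97].

**(F3)** If $x=\frac12\|\omega-\sigma\|_1$ for states on $\mathbb C^d$, then $|H(\omega)-H(\sigma)|\le x\log d+x\log(e/x)$ [Aud07].

**(F4)** From $N$ single-copy measurements of a pure state in dimension $s$, one can output a pure state with expected infidelity $O(s/(N+1))$. Indeed, the estimator of [GKKT20, Theorem 2] has trace-norm error at least $x$ with probability at most $e^{2.2s-x^2N/480}$. Take the nearest pure state and integrate this tail.

**(F5)** For Hermitian $N\times N$ matrices $Y_u$ and independent standard Gaussians $g_u$, we have $\mathbb E\|\sum_ug_uY_u\|\le\sqrt{2\log(2N)\,\|\sum_uY_u^2\|}$ [Tro15].

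**(F6)** If a subset $\mathcal S$ of Euclidean space has $\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle\le w$ for a standard Gaussian vector $g$, then $\mathcal S$ contains an $r$-net of size $\exp(O(w^2/r^2))$. This is Sudakov's inequality [Ver18].

**(F7)** The expectations of $2^c$ effects on an unknown $N$-dimensional state can all be estimated to accuracy $\varepsilon$, with failure probability $\varepsilon$, from $\mathrm{poly}(c,\log N,1/\varepsilon)$ copies [Aar18].

## 3 Limitations of classical delegation

The stand-alone algorithm keeps a hypothesis $\sigma$. It runs $V$ on the true state against a simulated prover that would convince $V$ if the state were $\sigma$. If $V$ answers, soundness protects the answer. If $V$ tends to abort, the record of the run improves $\sigma$.

The difficulty is that $\sigma$ usually lies outside $\mathcal X$, where completeness says nothing. We will move $\sigma$, at little cost, to a state that the verifier cannot tell from a random member of $\mathcal X$. This will hold even when the prover has $T$ copies of that member.

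### 3.1 Learning from an abort

**Lemma 1 (Update).** *Fix a single-copy experiment on $m$ copies, and let $p(\rho)$ be its probability of aborting on $\rho$. Let $\sigma$ be a full-rank state and $\varepsilon>0$. From the record of one run, one can compute a state $\sigma'$ with $\lambda_{\min}(\sigma')\ge e^{-\varepsilon}\lambda_{\min}(\sigma)$ such that, for every input state $\rho$,*

$$\mathbb E\,D(\rho\|\sigma')\le D(\rho\|\sigma)-\frac{\varepsilon}{m}\Big(p(\rho)-p(\sigma)-\frac\varepsilon8\Big).$$

**Proof.** Include all coins and messages in the measurement outcomes. After a history $y$ of fewer than $m$ outcomes, the next copy is measured with some POVM $(E_{y,x})_x$.

Let $Z(y)\in[1,e^\varepsilon]$ be the expectation of $e^{\varepsilon\mathbf 1[\text{abort}]}$ when the run is continued from $y$ with copies of $\sigma$. Define

$$W_y=\sum_x\frac{Z(yx)}{Z(y)}E_{y,x}.$$

Then $\operatorname{tr}\sigma W_y=1$ and $W_y\ge e^{-\varepsilon}I$. If the observed histories are $y_0=\emptyset,y_1,\dots,y_m$, put

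$$G=\frac1m\sum_{i=0}^{m-1}\log W_{y_i},\qquad \tilde\sigma=e^{\log\sigma+G},\qquad \sigma'=\frac{\tilde\sigma}{\operatorname{tr}\tilde\sigma}.$$

By (F1),

$$\operatorname{tr}\tilde\sigma\le\frac1m\sum_i\operatorname{tr}e^{\log\sigma+\log W_{y_i}}\le\frac1m\sum_i\operatorname{tr}\sigma W_{y_i}=1.$$

Together with $G\ge-\varepsilon I$, this gives the bound on $\lambda_{\min}(\sigma')$. It also gives $D(\rho\|\sigma')\le D(\rho\|\sigma)-\operatorname{tr}\rho G$.

By the last inequality in (F1), when the experiment runs on $\rho$,

$$\operatorname{tr}\rho\log W_{y_i}\ge\mathbb E[\log Z(y_{i+1})-\log Z(y_i)\mid y_i].$$

The sum telescopes, so $m\,\mathbb E\operatorname{tr}\rho G\ge\varepsilon p(\rho)-\log Z(\emptyset)$. Hoeffding's lemma gives $\log Z(\emptyset)\le\varepsilon p(\sigma)+\varepsilon^2/8$. $\square$

### 3.2 Completeness outside the promise

For the rest of the proof of Theorem 1, fix a protocol as in its statement.

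**Lemma 2 (Random phases).** *Let $\rho'$ be a state, let $S$ be a subspace with projector $\Pi_S$, and let $(e_i)$ be an orthonormal basis of $S^\perp$ with $\tau_i:=e_i^\dagger\rho'e_i\le\lambda$ for all $i$. For independent uniform phases $z_i$, set*

$$U_z=\Pi_S+\sum_iz_ie_ie_i^\dagger,\qquad\rho_z=U_z\rho'U_z^\dagger,\qquad\sigma=\mathbb E\rho_z.$$

*Suppose every $\rho_z$ lies in $\mathcal X$. If $V$ receives copies of $\sigma$ and $P$ is run on $\mathbb E\rho_z^{\otimes T}$, then $V$ aborts with probability at most $\alpha+4m\sqrt{K\lambda}$.*

**Proof.** Applying $U_z$ to a purification of $\rho'$ gives a unit vector

$$\psi_z=v+\sum_iz_i\sqrt{\tau_i}\,f_i,$$

where the $f_i$ are orthonormal and orthogonal to $v$. Let $\Omega_k=\mathbb E(\psi_z\psi_z^\dagger)^{\otimes k}$. We claim that

$$\big\|(\Omega_{k+1}-\Omega_k\otimes\Omega_1)^\Gamma\big\|_1\le4\sqrt{k\lambda}, \tag{2}$$

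where $\Gamma$ transposes the last factor in a basis in which $v$ and the $f_i$ are real.

Expand $\psi_z^{\otimes k}=\sum_az^a\Psi_a$ over nonnegative multi-indices $a$. Then $\Psi_a=0$ for $|a|>k$, and $\sum_a\|\Psi_a\|^2=1$. Write $1_i$ for the $i$th unit multi-index, and put

$$\Phi_a=\Psi_a\otimes v,\qquad \Xi_a=\sum_i\sqrt{\tau_i}\,\Psi_{a+1_i}\otimes f_i,\qquad C_{a,i}=\tau_i\,\Psi_a\Psi_a^\dagger\otimes f_if_i^\dagger.$$

The operator $\Omega_{k+1}^\Gamma$ is the average projector onto $\psi_z^{\otimes k}\otimes\overline{\psi_z}$. In this vector, the monomial $z^a$ with $a\ge0$ has coefficient $\Phi_a+\Xi_a$. Every other monomial is $z^{a-1_i}$ for a unique pair $(a,i)$ with $a_i=0$, and has coefficient $\sqrt{\tau_i}\,\Psi_a\otimes f_i$. Distinct monomials are orthogonal, so

$$\Omega_{k+1}^\Gamma=\sum_a(\Phi_a+\Xi_a)(\Phi_a+\Xi_a)^\dagger+\sum_{a,i:\,a_i=0}C_{a,i},$$

$$(\Omega_k\otimes\Omega_1)^\Gamma=\sum_a\Phi_a\Phi_a^\dagger+\sum_{a,i}C_{a,i}.$$

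Each contributing $a$ has at most $k$ nonzero entries. Therefore

$$q:=\sum_a\|\Xi_a\|^2=\sum_{a,i:\,a_i\ge1}\operatorname{tr}C_{a,i}=\sum_a\|\Psi_a\|^2\sum_{i:\,a_i\ge1}\tau_i\le\min\{1,k\lambda\}.$$

Since $\sum_a\|\Phi_a\|^2\le1$, Cauchy–Schwarz bounds the norm in (2) by $2\sqrt q+2q\le4\sqrt{k\lambda}$. This proves (2).

Let $M$ be the abort effect, extended by the identity on the purifying registers. Completeness gives $\operatorname{tr}M\Omega_K\le\alpha$. Moreover,

$$\Omega_K-\Omega_T\otimes\Omega_1^{\otimes m}=\sum_{k=T}^{K-1}(\Omega_{k+1}-\Omega_k\otimes\Omega_1)\otimes\Omega_1^{\otimes(K-k-1)}.$$

In the $k$th term, factor $k+1$ is one of the verifier's copies. Transpose this factor both in the term and in $M$, which preserves the trace of their product. By (1) and (2), each of the $m$ terms contributes at most $4\sqrt{K\lambda}$ in absolute value. $\square$

### 3.3 The stand-alone algorithm

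Set

$$\eta=\frac{\varepsilon^2}{4m},\qquad\lambda=\frac{\varepsilon^2}{1024\,m^2K},\qquad R=\Big\lceil\frac{4m\log d}{\varepsilon^2}\Big\rceil.$$

With this $\lambda$, the bound in Lemma 2 is $\alpha+\varepsilon/8$.

Call a state *passable* if some classical prover strategy makes $V$ abort with probability at most $\alpha+\varepsilon/4$ on copies of that state.

A *repair procedure* takes a known full-rank state $\sigma$ and makes single-copy measurements on at most $N_0$ copies of $\rho$. It returns a full-rank state $\hat\sigma$ and a flag, *ready* or *skip*. We require that $\hat\sigma$ be passable whenever the flag is *ready*, and that for every $\rho\in\mathcal X$,

$$\mathbb E\,D(\rho\|\hat\sigma)\le D(\rho\|\sigma)+\eta-(\log2)\Pr[\textit{skip}]. \tag{3}$$

The procedure need only work on inputs that can arise in the following algorithm.

> **Algorithm 1 (Solving the task without the prover).**
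>
> 1. Set $\sigma_1=I/d$.
> 2. For $j=1,\dots,R$:
>    - Repair $\sigma_j$, obtaining $\hat\sigma_j$ and a flag.
>    - On *skip*, record no answer and set $\sigma_{j+1}=\hat\sigma_j$.
>    - On *ready*, run $V$ on $m$ fresh copies against a strategy showing that $\hat\sigma_j$ is passable. Record its answer, if any. Apply Lemma 1 to this run and $\hat\sigma_j$ to obtain $\sigma_{j+1}$.
> 3. Return the result of a uniformly random round.

**Lemma 3.** *Given a repair procedure, Algorithm 1 is single-copy, uses at most $R(N_0+m)$ copies, and fails with probability at most $\alpha+\delta+\varepsilon$ on every $\rho\in\mathcal X$.*

**Proof.** The first two claims are immediate.

**Completeness.** Let $a_j$ be the probability that round $j$ records no answer, and let $D_j=\mathbb E\,D(\rho\|\sigma_j)$. Combine (3) with Lemma 1, and use $\log2\ge\varepsilon/m$ for skipped rounds. This gives

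$$D_{j+1}\le D_j+\eta-\frac\varepsilon m\Big(a_j-\alpha-\frac{3\varepsilon}8\Big).$$

Since $D_1\le\log d$ and $D_{R+1}\ge0$,

$$\frac1R\sum_ja_j\le\alpha+\frac{3\varepsilon}8+\frac{m\eta}\varepsilon+\frac{m\log d}{\varepsilon R}\le\alpha+\varepsilon.$$

**Soundness.** Conditioned on the past, each run of $V$ uses fresh copies and a fixed prover strategy. So each round records an invalid answer with probability at most $\delta$. The returned round is chosen independently, and the same bound holds for it. $\square$

### 3.4 Repair under a unitarily invariant promise

**Proof of Theorem 1(a).** We coarse-grain the space along the eigenvalues of $\sigma$ and estimate the coarse-grained true state. We then pick any promised state with the same coarse description and randomize its phases.

Choose $t\in(0,1)$ with $18t\log(2d/t)=\eta$, and put $\Lambda=\log(2d/t)$. Then $t\le\eta$ and $1\le\Lambda=O(\log(d/\eta))$. Our procedure will always return *ready* and a state $\hat\sigma\ge tI/d$. By Lemma 1, all its inputs therefore satisfy $\sigma\ge e^{-\Lambda}I$.

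**The procedure.** Partition $[0,\Lambda]$ into $J=\lceil2\Lambda/\eta\rceil$ intervals of length at most $\eta/2$. Consider the corresponding spectral subspaces of $-\log\sigma$. Let $S$ be the sum of those of dimension less than $1/\lambda$, so that $s:=\dim S\le J/\lambda$. Let $\Pi_1,\Pi_2,\dots$ project onto the others. Define

$$\mathcal T(Y)=\Pi_SY\Pi_S+\sum_j\frac{\operatorname{tr}\Pi_jY}{\operatorname{tr}\Pi_j}\,\Pi_j.$$

This channel is the Hilbert–Schmidt orthogonal projection onto a unital $*$-algebra. By construction,

$$\|\log\sigma-\mathcal T(\log\sigma)\|\le\eta/2. \tag{4}$$

To estimate $\omega=\mathcal T(\rho)$, measure $\{\Pi_S,\Pi_1,\Pi_2,\dots\}$ on each of $N_0$ copies.

- On outcome $j$, record $\Pi_j/\operatorname{tr}\Pi_j$.
- On outcome $S$, measure further in a Haar-random basis of $S$. If the result is the vector $w$, record $(s+1)ww^\dagger-\Pi_S$.

The average $\hat\omega$ of the records has mean $\omega$. Records of the second kind have squared Hilbert–Schmidt norm at most $2s^2$. Cauchy–Schwarz, applied to the block $S$ and to the remaining frequencies, gives

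$$\mathbb E\|\hat\omega-\omega\|_1\le\sqrt{2s^3/N_0}+\sqrt{J/N_0}.$$

This is at most $t$ for some $N_0=O(J^3/(\lambda^3t^2))$.

Choose $\rho'\in\mathcal X$ that minimizes $\|\mathcal T(\rho')-\hat\omega\|_1$ to within $t$, and return

$$\hat\sigma=(1-t)\,\mathcal T(\rho')+tI/d.$$

The true state is a candidate for $\rho'$. Hence $\mathbb E\|\mathcal T(\rho')-\omega\|_1\le3t$ and $\mathbb E\|\hat\sigma-\omega\|_1\le5t$.

**The output is passable.** In the range of each $\Pi_j$, take the Fourier transform of an eigenbasis of $\Pi_j\rho'\Pi_j$. In this basis every diagonal entry of $\rho'$ equals $\operatorname{tr}(\Pi_j\rho')/\operatorname{tr}\Pi_j\le\lambda$.

Use these vectors as the $e_i$ in Lemma 2. Unitary invariance gives $\rho_z\in\mathcal X$, and $\mathbb E\rho_z=\mathcal T(\rho')$. So some strategy has abort probability at most $\alpha+\varepsilon/8$ on $\mathcal T(\rho')$. Passing to $\hat\sigma$ adds at most $mt\le\varepsilon/8$.

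**The potential barely increases.** The operator $\log\hat\sigma$ lies in the range of $\mathcal T$, so

$$-\operatorname{tr}\rho\log\hat\sigma=-\operatorname{tr}\omega\log\hat\sigma=H(\omega)+D(\omega\|\hat\sigma).$$

By $D(\omega\|\sigma)\ge0$ and (4),

$$H(\omega)\le-\operatorname{tr}\omega\log\sigma=-\operatorname{tr}\rho\,\mathcal T(\log\sigma)\le-\operatorname{tr}\rho\log\sigma+\eta/2.$$

Together these give

$$D(\rho\|\hat\sigma)\le D(\rho\|\sigma)+\eta/2+D(\omega\|\hat\sigma). \tag{5}$$

Let $x=\frac12\|\hat\sigma-\omega\|_1$. The spectrum of $\log\hat\sigma$ lies in $[-\Lambda,0]$. Also $x\log(e/x)\le t+x\log(1/t)$ by concavity. Using (F3),

$$D(\omega\|\hat\sigma)=H(\hat\sigma)-H(\omega)+\operatorname{tr}(\hat\sigma-\omega)\log\hat\sigma\le3x\Lambda+t.$$

Since $\mathbb Ex\le5t/2$, we get $\mathbb E\,D(\omega\|\hat\sigma)\le9t\Lambda=\eta/2$. With (5), this proves (3).

**Complexity analysis.** Up to factors polynomial in $1/\varepsilon$, we have $J=O(m\Lambda)$, $1/\lambda=O(m^2K)$, $1/t=O(m\Lambda)$ and $\Lambda=O(\log(md))$. Thus $N_0=O(m^{11}K^3\Lambda^5)$. Lemma 3 gives the stated bound. $\square$

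### 3.5 Sharper bounds for pure states and for all states

**Proof of Theorem 1(b).** First, any state $\sum_i\tau_ie_ie_i^\dagger$ with eigenvalues $\tau_1\ge\tau_2\ge\cdots$ and $\tau_2\le\lambda$ is passable. To see this, apply Lemma 2 to the pure state $\sum_i\sqrt{\tau_i}\,e_i$ and the subspace $\mathbb Ce_1$. The repair therefore only has to suppress all large eigenvalues but one.

**The procedure.** Let $S$ be spanned by the eigenvectors of $\sigma$ with eigenvalue above $\lambda/2$, so that $s=\dim S\le2/\lambda$. If $s=0$, return $\sigma$ and *ready*.

Otherwise measure $\Pi_S$ on each of $N_0$ copies. The copies that pass are in a common pure state. Apply (F4) to them, obtaining a unit vector $u\in S$. Put

$$Q=\Pi_S-uu^\dagger,\qquad L=\log(2/\lambda),\qquad\tilde\sigma=e^{\log\sigma-LQ}.$$

Return $\hat\sigma=\tilde\sigma/\operatorname{tr}\tilde\sigma$. The flag is *ready* exactly when $\operatorname{tr}\tilde\sigma\ge1/2$.

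**A ready output is passable.** Write a unit vector $x\perp u$ as $x_1+x_2$, with $x_1\in S$ and $x_2\in S^\perp$. Since $\log\sigma$ preserves $S$,

$$x^\dagger(\log\sigma-LQ)x=x_1^\dagger(\log\sigma)x_1-L\|x_1\|^2+x_2^\dagger(\log\sigma)x_2\le-L.$$

By the min–max principle, $\lambda_2(\tilde\sigma)\le\lambda/2$. On *ready*, it follows that $\lambda_2(\hat\sigma)\le\lambda$.

**The potential.** We have $\operatorname{tr}\tilde\sigma\le1$ by (F1), and

$$D(\rho\|\hat\sigma)=D(\rho\|\sigma)+L\operatorname{tr}Q\rho+\log\operatorname{tr}\tilde\sigma.$$

So (3) holds once $L\,\mathbb E\operatorname{tr}Q\rho\le\eta$.

Let $p=\operatorname{tr}\Pi_S\rho$, and let $N_1\sim\mathrm{Bin}(N_0,p)$ count the copies that pass. The quantity $\operatorname{tr}Q\rho$ is $p$ times the infidelity of $u$. Since $\mathbb E[p/(N_1+1)]\le1/(N_0+1)$, fact (F4) gives $\mathbb E\operatorname{tr}Q\rho=O(s/N_0)$.

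**Complexity analysis.** It suffices to take $N_0=O(L/(\lambda\eta))$, which is $O(m^3K\log K)$ up to factors polynomial in $1/\varepsilon$. Apply Lemma 3. $\square$

**Proof of Theorem 1(c).** Every state is in the promise, so every state is passable by completeness. This holds whatever access the honest prover has. Apply Lemma 3 with $\hat\sigma=\sigma$, the flag *ready*, and $N_0=0$. $\square$

### 3.6 Implications for agnostic low-rank tomography

In agnostic rank-$k$ tomography, $\rho$ is arbitrary. One must output a state $\omega$ of rank at most $k$ for which $\|\rho-\omega\|_1$ is within $\varepsilon_0$ of optimal. The cost of verifying this over a classical channel is left open in [CEH+24, Table 1].

**Corollary 2.** *Let $\varepsilon_0$ be a sufficiently small constant, let the errors be $(1/10,1/10)$, and allow the honest prover to know $\rho$. A single-copy verifier for this task needs $\Omega(k\sqrt{d/\log d})$ copies, and $O(k\sqrt d)$ copies suffice.*

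**Proof.** Theorem 1(c) with $\varepsilon=1/10$ gives a single-copy algorithm that uses $O(m^2\log d)$ copies and succeeds with probability at least $0.7$. On inputs of rank at most $k$, it performs tomography to error $\varepsilon_0$. Adaptive single-copy algorithms need $\Omega(dk^2)$ copies for this [NZ26], which gives the lower bound.

For the upper bound, the prover sends a description $\sigma$ of the state. Testing $\rho=\sigma$ against $\|\rho-\sigma\|_2>r$ takes $O(\sqrt d/r^2)$ single copies [CLO22], and sufficiently fine rounding of the description does not affect the test. The verifier runs it with $r=\varepsilon_0/(4\sqrt k)$. If the test passes, it outputs an optimal answer for $\sigma$.

For $\omega$ of rank at most $k$, the matrix $\omega-\rho$ has at most $k$ positive eigenvalues. So $\|\rho-\omega\|_1=2\max_\Pi\operatorname{tr}\Pi(\omega-\rho)$, over projectors of rank at most $k$. This is $2\sqrt k$-Lipschitz in $\rho$ for the Hilbert–Schmidt norm. Hence the answer is valid whenever $\|\rho-\sigma\|_2\le r$. $\square$

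## 4 Power of classical delegation

We now allow any promise and any verifier. We keep the honest prover's program and replace its data by a state from a short fixed list. The certificate is the position of that state in the list.

### 4.1 A short list of near-optimal inputs

**Lemma 4.** *Let $M$ act on $A\otimes B$, where $d_A,d_B\ge2$. Suppose $0\le M\le I$ and $\|M^\Gamma\|\le1$. For $0<\varepsilon\le1/2$, there is a list of $\exp(O(\log^2d_A\log d_B/\varepsilon^4))$ states on $A$ with the following property. For every state $\omega$ on $B$, some listed state $\gamma$ satisfies*

$$\operatorname{tr}M(\gamma\otimes\omega)\ge\max_\xi\operatorname{tr}M(\xi\otimes\omega)-\varepsilon,$$

*where $\xi$ ranges over all states on $A$.*

The condition on $M^\Gamma$ is essential. For the swap test, the best input against a pure $\omega$ is $\omega$ itself, and for small $\varepsilon$ the list needs $\exp(\Omega(d_A))$ entries.

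**Proof.** We assign to each $\omega$ a smoothed optimal input. We then show that the square roots of these inputs can be grouped into a few sets of small Gaussian width.

**Step 1: Smoothed optimal inputs.** Let $\ell=\lceil(1+\log d_A)^2/\varepsilon^2\rceil$ and $\kappa=1/\sqrt\ell$. Define

$$L_\omega=\operatorname{tr}_B[M(I\otimes\omega)],\qquad F_\omega=I+\kappa L_\omega,\qquad Z_\omega=\operatorname{tr}F_\omega^{2\ell},\qquad\phi_\omega=F_\omega^\ell/\sqrt{Z_\omega}.$$

Then $0\le L_\omega\le I$, the maximum in the lemma is $\|L_\omega\|$, and $\gamma_\omega=\phi_\omega^2$ is a state. We have

$$2\ell\operatorname{tr}\gamma_\omega\log F_\omega=\log Z_\omega-H(\gamma_\omega)\ge2\ell\log\|F_\omega\|-\log d_A.$$

Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we obtain

$$\operatorname{tr}\gamma_\omega L_\omega\ge\|L_\omega\|-\frac{1+\log d_A}{2\sqrt\ell}\ge\|L_\omega\|-\frac\varepsilon2. \tag{6}$$

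**Step 2: A second-moment bound.** On $A\otimes B_1\otimes\cdots\otimes B_\ell$, let

$$O=(I+\kappa M_{AB_\ell})\cdots(I+\kappa M_{AB_1}).$$

Each $B_j$ occurs in one factor only, so $\operatorname{tr}_{B_1\cdots B_\ell}[O(I\otimes\omega^{\otimes\ell})]=F_\omega^\ell$. We claim that

$$\operatorname{tr}[O^\dagger O(I\otimes\omega^{\otimes\ell})]=\operatorname{tr}[OO^\dagger(I\otimes\omega^{\otimes\ell})]\le eZ_\omega. \tag{7}$$

The equality follows by reversing the order of the $B_j$. Tracing them out one at a time, the common value is $\operatorname{tr}\mathcal K^\ell(I)$, where

$$\mathcal K(X)=\operatorname{tr}_B[(I+\kappa M)(X\otimes\omega)(I+\kappa M)].$$

Put $\mathcal N(X)=\operatorname{tr}_B[M(X\otimes\omega)M]$. For $X\ge0$,

$$0\le\mathcal K(X)=X+\kappa(L_\omega X+XL_\omega)+\kappa^2\mathcal N(X)\le F_\omega XF_\omega+\kappa^2\mathcal N(X).$$

Write $M=\sum_{i,j}M_{ij}\otimes|i\rangle\langle j|$ in an eigenbasis of $\omega$, with eigenvalues $\omega_j$. Then $\mathcal N(X)=\sum_{i,j}\omega_jM_{ij}XM_{ji}$, and

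$$\mathcal N^\dagger(I)=\sum_j\omega_j(M^2)_{jj}\le I,\qquad\mathcal N(I)=\sum_j\omega_j\big((M^\Gamma)^2\big)_{jj}\le I.$$

This is the only use of the partial transpose. It follows that $\mathcal N^\dagger$ maps the set $\{0\le Q\le I,\ \operatorname{tr}Q\le r\}$ into itself. By (F2), $k_r(\mathcal N(X))\le k_r(X)$.

Let $c_i=\lambda_i(F_\omega)^2+\kappa^2$, a nonincreasing positive sequence. Applying (F2) again,

$$k_r(\mathcal K(X))\le\sum_{i\le r}c_i\lambda_i(X)\qquad\text{for every }r.$$

By summation by parts, the right side is a nonnegative combination of $k_1(X),\dots,k_r(X)$. Induction on $j$ therefore gives $k_r(\mathcal K^j(I))\le\sum_{i\le r}c_i^j$ for all $r$. Since $F_\omega\ge I$,

$$\operatorname{tr}\mathcal K^\ell(I)\le\sum_ic_i^\ell\le(1+\kappa^2)^\ell Z_\omega\le eZ_\omega.$$

This proves (7).

**Step 3: Gaussian width.** Let $(E_u)$ be a Hilbert–Schmidt orthonormal basis of the Hermitian operators on $A$. Expand $O=\sum_uE_u\otimes O_u$, and set

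$$Y_u=\tfrac12(O_u+O_u^\dagger),\qquad\Sigma=\sum_uY_u^2.$$

These operators do not depend on $\omega$. Since $Y_u^2\le\frac12(O_u^\dagger O_u+O_uO_u^\dagger)$, Step 2 gives

$$\operatorname{tr}(Y_u\omega^{\otimes\ell})=\operatorname{tr}(E_uF_\omega^\ell),\qquad\operatorname{tr}(\Sigma\,\omega^{\otimes\ell})\le eZ_\omega.$$

Fix $Z>0$ and let $\mathcal S_Z=\{\phi_\omega:Z\le Z_\omega<2Z\}$. Put $W=(\Sigma+ZI)^{-1/2}$. Then $W^2\le I/Z$, and so

$$\sum_u(WY_uW)^2\le W\Sigma W/Z\le I/Z.$$

For independent standard Gaussians $g_u$, let $Y=\sum_ug_uWY_uW$. Whenever $Z\le Z_\omega<2Z$,

$$\sum_ug_u\operatorname{tr}(E_u\phi_\omega)=\frac{\operatorname{tr}[Y\,W^{-1}\omega^{\otimes\ell}W^{-1}]}{\sqrt{Z_\omega}}\le\|Y\|\,\frac{eZ_\omega+Z}{\sqrt{Z_\omega}}\le(e+1)\sqrt{2Z}\,\|Y\|.$$

By (F5), $\mathbb E\|Y\|\le\sqrt{2\log(2d_B^\ell)/Z}$. Hence $\mathcal S_Z$ has Gaussian width $O(\sqrt{\ell\log d_B})$.

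**Step 4: The list.** Since $d_A\le Z_\omega\le d_Ae^{2\sqrt\ell}$, all the $\phi_\omega$ are covered by $O(\sqrt\ell)$ of the sets $\mathcal S_Z$. By (F6), each of these contains an $(\varepsilon/4)$-net of size $\exp(O(\ell\log d_B/\varepsilon^2))$. List the squares of all net points.

If a net point $\phi$ has $\|\phi-\phi_\omega\|_2\le\varepsilon/4$, then $\|\phi^2-\gamma_\omega\|_1\le\varepsilon/2$. Together with (6), this proves the lemma. $\square$

### 4.2 From interactive proofs to certificates and back

**Proof of Theorem 2(a).** Let $A$ and $B$ be the data registers of $P$ and $V$, so that $d_A=d^T$ and $d_B=d^m$. Let $M$ be the effect of the event that $V$ does not abort. By (1), Lemma 4 applies and gives a list $(\gamma_w)$. This list depends on the protocol but not on $\rho$.

On certificate $w$, the new verifier runs $V$ on its own copies, against a classical simulation of $P$ started in the state $\gamma_w$. It aborts if $w$ is not an index in the list.

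**Completeness.** For $\rho\in\mathcal X$, we have $\operatorname{tr}M(\rho^{\otimes T}\otimes\rho^{\otimes m})\ge1-\alpha$. Apply Lemma 4 with $\omega=\rho^{\otimes m}$. Some $w$ then has abort probability at most $\alpha+\varepsilon$.

**Soundness.** Each $w$ specifies a prover strategy for the original protocol. So it leads to an invalid answer with probability at most $\delta$.

**Complexity analysis.** The verifier uses $m$ copies. The index $w$ has $O(\log^2d_A\log d_B/\varepsilon^4)=O(mT^2\log^3d/\varepsilon^4)$ bits. $\square$

**Proof of Theorem 2(b).** The abort probabilities of the $2^c$ certificates are expectations of known effects on $\rho^{\otimes m}$. By (F7), the prover estimates all of them to accuracy $\varepsilon/4$, except with probability $\varepsilon/4$. It sends a certificate with the smallest estimate. The overall abort probability is at most $\alpha+\varepsilon$, and soundness is unchanged. $\square$

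**Proof of Corollary 1.** Theorem 2 shows that statements 1 and 2 are equivalent. Statement 3 implies statement 1, since the verifier can ignore the prover. For unitarily invariant promises, Theorem 1(a) gives the converse. $\square$
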